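# The Approximation Threshold of the Minimum Router Cost Spanning Tree Problem on Digraphs of Bounded Outdegree

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the following cost version of the Maximum Leaf Spanning Tree problem. Given a rooted digraph with nonnegative node costs, find a directed spanning tree whose internal nodes have minimum total cost. On acyclic digraphs of outdegree at most $\Delta$, this is a set cover problem, and the greedy algorithm has ratio $\ln\Delta+1$.

We prove that general digraphs are strictly harder, and we determine by how much. There is an absolute constant $\varepsilon_0>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to achieve ratio $\ln\Delta+\varepsilon_0\sqrt{\ln\Delta}$. A combinatorial algorithm achieves $\ln\Delta+O(\sqrt{\ln\Delta})$. Hence the approximation threshold is $\ln\Delta+\Theta(\sqrt{\ln\Delta})$, unless $\mathcal P=\mathcal{NP}$. The same threshold holds for minimum-power broadcast and for quasi-bipartite directed Steiner tree on digraphs of outdegree at most $\Delta$.

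## 1 Introduction

A basic task in network design is to let one node, the root, reach all others. Often the expense lies in the nodes rather than the links. A node that only receives needs little equipment, whereas a node that forwards needs a router. If all routers cost the same, a best network is a spanning tree with as many leaves as possible. Finding one is the MAXIMUM LEAF SPANNING TREE problem (MLST).

We consider the router cost itself and allow it to vary from node to node. In MINIMUM ROUTER COST SPANNING TREE (MRST), we are given a digraph $G=(V,E)$, a root $r$ that reaches every node, and rational costs $c(v)\ge 0$. We seek an $r$-rooted spanning tree that minimizes the total cost of its internal nodes. On undirected graphs, this is the rooted form of weighted connected domination.

Schwartges, Spoerhase and Wolff [16] showed that acyclicity can be put to good use in MLST. They obtained ratio 2 on acyclic digraphs, whereas the ratio known for general digraphs was 92 [5]. This raises the question whether cycles really make routers harder to place, or only make good algorithms harder to find. We answer this question for the cost objective.

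**Previous results and related work.** For the number of leaves, the ratio on acyclic digraphs has since been lowered to $7/5$ by Fernandes and Lintzmayer [8] and to $4/3$ by Neuwohner [13]. On undirected graphs, Zhang and Zhang [18] obtain a ratio slightly below $3/2$.

For the router cost, the natural benchmark is set cover with sets of size at most $\Delta$. There, the greedy algorithm has ratio $H_\Delta=1+1/2+\dots+1/\Delta\le\ln\Delta+1$ [4]. Building on work of Feige [7], Trevisan [17] proved that ratio $\ln\Delta-O(\ln\ln\Delta)$ is NP-hard.

Algorithms that also ensure connectivity under arbitrary costs have lost a constant factor against set cover. For weighted connected domination in undirected graphs with $n$ nodes, Guha and Khuller [10] achieve $(1.35+\varepsilon)\ln n$, and Zhou et al. [19] achieve $2H_\Delta$. On digraphs, the minimum-power broadcast algorithm of Calinescu et al. [3] gives $2\ln n+O(1)$. Friggstad, Könemann and Shadravan [9] achieve $2H_t$ for quasi-bipartite directed Steiner tree with $t$ terminals. As far as we know, the hardness bounds for all these problems are simply inherited from set cover.

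**Our contribution.** We show that cycles cost an additive term of order $\sqrt{\ln\Delta}$ in the approximation ratio of MRST.

Our main result is the lower bound (Theorem 2). For every sufficiently large constant $\Delta$, ratio $\ln\Delta+\varepsilon_0\sqrt{\ln\Delta}$ is NP-hard on digraphs of outdegree at most $\Delta$. So no polynomial-time algorithm comes within an additive constant of the ratio for acyclic digraphs, unless $\mathcal P=\mathcal{NP}$.

To show that this bound has the right order, we give an algorithm with ratio $H_\Delta+4\sqrt{H_\Delta}+6$ (Theorem 1). It interleaves Edmonds' arborescence algorithm [6] with greedy purchases. Both results carry over to minimum-power broadcast and quasi-bipartite directed Steiner tree (Corollary 1).

The lower bound uses nonuniform costs. It makes no claim about the ratio attainable for the number of leaves.

We assume that $G$ has no loops and that no edge enters $r$. We write $n=|V|$, $m=|E|$ and $[N]=\{1,\dots,N\}$. The set of edges leaving $v$ is $E_v$, and $T^*$ is an optimum tree, of cost OPT. Nodes of cost zero are *free*. A node set $B$ is *feasible* if every node is reachable from $r$ along edges whose tails are free or lie in $B$. Thus OPT is the minimum cost of a feasible set. We call the nodes of $B$ *bought*.

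## 2 Acyclic Digraphs

We first record the situation without cycles. The observation behind it is also used in [16].

**Proposition 1.** *MRST has an $H_\Delta$-approximation algorithm on acyclic digraphs of outdegree at most $\Delta$.*

*Proof.* In an acyclic digraph, any choice of one incoming edge for each node other than $r$ is a spanning tree. So it suffices to cover $V-r$ by out-neighborhoods, where the out-neighborhood of $v$ costs $c(v)$. The greedy algorithm does this with ratio $H_\Delta$ [4]. □

## 3 Moat-Growing Algorithm

In this section, $G$ is an arbitrary digraph in which every node of positive cost has outdegree at most $\Delta$. We begin with the algorithm for edge costs on which ours is based.

### 3.1 Moat Growing for Edge Costs

Let $F$ be a spanning subgraph of $G$. By a *component* we mean a strongly connected component of $F$. A *source* is a component other than $\{r\}$ that no edge of $F$ enters. The root reaches all nodes in $F$ if and only if there is no source. When edges are added to $F$, every new source contains an old one, so the number of sources never increases.

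In its primal-dual form, Edmonds' algorithm [6] starts with the empty graph $F$. As time passes, every edge that enters a source accumulates *load* at unit rate. An edge joins $F$ when its load reaches its cost. At the end, $F$ is pruned to a tree.

If we give every edge of $E_v$ the cost $c(v)$, this procedure may pay for $v$ up to $\Delta$ times. We therefore buy some nodes outright.

### 3.2 Moat Growing for Router Costs

To *buy* $v$ means to add $v$ to $B$ and all of $E_v$ to $F$. We buy a node for one of two reasons.

The first is that it removes many sources. This rule is in the spirit of the greedy algorithms of Klein and Ravi [11] and Calinescu et al. [3]. The second is that it joins two old components. The *age* of a component is the latest time so far at which one of its nodes belonged to a source. Thus the age of a source is the current time $\theta$. The component $\{r\}$ has age 0.

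Algorithm 1 gives the details. It uses the parameter $\lambda=\lceil\sqrt{H_\Delta}\,\rceil$.

**Algorithm 1.** RouterTree$(G,c)$

```
F ← (V, ∅);  B ← ∅;  θ ← 0;  set all loads to 0
while F has a source do
    if some edge (v,w) not in F has load c(v) then
        add (v,w) to F
    else if adding some E_v lowers the number of sources
            by j ≥ 1, where c(v) ≤ λθj, then
        buy v                                  { cover purchase }
    else if adding some E_v merges two components
            that both have age at least c(v) then
        buy v                                  { merge purchase }
    else
        raise θ and the loads of all edges entering sources
        at unit rate until one of the three tests succeeds
return a spanning tree T of F that enters each former source once
```

**Lemma 1.** *Algorithm 1 computes a spanning tree in polynomial time.*

*Proof.* Every source is entered by an edge of $G$, so one of the tests eventually succeeds. Each success adds an edge to $F$, so there are at most $m$ of them. The next success occurs when a load reaches its bound, or at a time of the form $c(v)/(\lambda j)$ or $c(v)$. If we scale the costs to integers, all event times are multiples of $1/(\lambda\, n!)$ and are at most $m\max_v c(v)$. They can therefore be computed in polynomial time.

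The former sources form a laminar family, and each is strongly connected in the final graph $F$. To find $T$, contract a minimal member $X$ of the family and recurse on the remaining members. Then expand $X$ by a spanning tree of $F[X]$ rooted at the node where $X$ is entered. □

### 3.3 Performance Guarantee

Let $s(\theta)$ be the number of sources at time $\theta$, and let $Y=\int_0^\infty s(\theta)\,d\theta$. We compare both the cost of $T$ and OPT with $Y$.

**Lemma 2.** *The tree $T$ costs at most $(\lambda+2)Y$.*

*Proof.* The function $s$ decreases in steps to zero. Hence $Y$ is the sum of $\theta j$ over all steps, where $\theta$ is the time of the step and $j$ is its height. So the cover purchases cost at most $\lambda Y$.

Next, consider the sum of the ages of all components. It starts at zero and grows at rate $s(\theta)$. When components merge, the new age is the largest of the old ages. This also holds if the new component is a source, since it then contains an old source. A merge purchase of $v$ thus lowers the sum by at least $c(v)$. So the merge purchases cost at most $Y$.

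Finally, every edge of $T$ with tail $v\notin B$ has load $c(v)$. The load of an edge is the total lifetime of the sources that it enters. Since $T$ enters each former source once, its total load is $Y$. So the internal nodes outside $B$ cost at most $Y$. □

Let $s_v(\theta)$ be the number of sources entered by an edge of $E_v$ at time $\theta$.

**Lemma 3.** *Every node $v$ satisfies $\int_0^\infty s_v(\theta)\,d\theta\le(2+H_\Delta/\lambda)\,c(v)$.*

*Proof.* If $v$ is free, $E_v$ joins $F$ at time 0. So let $c(v)>0$. We may restrict attention to times at which all three tests fail.

A source of $F+E_v$ that does not contain $v$ is a source of $F$ that $E_v$ does not enter. Hence adding $E_v$ lowers the number of sources by at least $s_v(\theta)-1$. As no cover purchase is possible, $s_v(\theta)\ge j+1$ implies $\theta<c(v)/(\lambda j)$ for every $j\ge1$. Summing over $j<\Delta$ gives
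$$\int_0^\infty\max\{s_v(\theta)-1,0\}\,d\theta\le c(v)H_\Delta/\lambda .$$

Call a time $\theta$ *late* if $\theta\ge c(v)$ and $s_v(\theta)\ge1$. It remains to show that the late times have total length at most $c(v)$.

Suppose that $E_v$ enters the source $X$ at a late time. Adding $E_v$ does not lower the number of sources, for otherwise we could make a cover purchase. So $X$ is contained in a source $X^+$ of $F+E_v$. As no edge of $F+E_v$ enters $X^+$, this set contains $v$ and every node that reaches $v$ in $F$. Conversely, every node of $X^+$ reaches $v$ in $F$, since a simple path to $v$ uses no edge of $E_v$.

Now let $\theta_1<\theta_2$ be late. Let the edge $(v,w)$ enter a source at time $\theta_1$, and let $E_v$ enter the source $X$ at time $\theta_2$. From time $\theta_1$ on, $w$ reaches $v$ in $F$, so $w\in X^+$. If $w\notin X$, adding $E_v$ would merge $X$ with the component of $w$. Both have age at least $\theta_1\ge c(v)$, so we could make a merge purchase. Therefore $w\in X$.

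Thus the same edge $(v,w)$ gains load at every late time after $\theta_1$. Its load never exceeds $c(v)$, and $\theta_1$ was an arbitrary late time. This proves the claim. □

**Theorem 1.** *If every node of positive cost has outdegree at most $\Delta$, then Algorithm 1 is a polynomial-time $(H_\Delta+4\sqrt{H_\Delta}+6)$-approximation algorithm for MRST.*

*Proof.* Every source is entered by an edge of $T^*$. So $s(\theta)$ is at most the sum of $s_v(\theta)$ over the internal nodes $v$ of $T^*$. Lemma 3 yields $Y\le(2+H_\Delta/\lambda)\mathrm{OPT}$. By Lemma 2, the ratio is at most
$$(\lambda+2)(2+H_\Delta/\lambda)=H_\Delta+2\lambda+2H_\Delta/\lambda+4\le H_\Delta+4\sqrt{H_\Delta}+6.\qquad\square$$

## 4 Hardness of Approximation

We now show that the square-root term cannot be avoided. We start from set cover instances with a gap $\kappa\approx\ln\Delta$ and enlarge the gap by $\Omega(\sqrt\kappa)$.

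Our digraph consists of many *towers*. A tower can be supplied in two ways: by one long path of *switches*, or from the top down by set covers made of *hubs*. In a yes-instance, one tower in $Q\approx\sqrt\kappa$ uses a path and the others use hubs. In a no-instance, sinks attached to the towers force a solution to spend $\kappa$ times as much.

The extra loss arises in one of two ways. If many towers use a path, the switches of each path overlap in the sinks they cover. This adds $\Omega(Q)$ to the gap. Otherwise most towers use complete set covers. The sinks force these towers to buy switches as well, which adds $\Omega(\kappa/Q)$.

### 4.1 Ingredients

We use three known polynomial-time reductions from SAT. In each, the first alternative holds if the formula is satisfiable and the second holds otherwise. The constants $C$ and $0<\gamma<1$ are absolute.

**Set cover** (Trevisan [17], building on [7]). Fix a sufficiently large integer $d$, and let $\kappa=\ln d-C\ln\ln d$. The reduction produces an integer $N$ and a family $\mathcal A$ of subsets of a set $U$, each of size at most $d$. Either $N$ sets cover $U$, or every cover has at least $\kappa N$ sets.

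**Three-dimensional matching** (Petrank [14]). The reduction produces a set of triples in $[N]\times W_1\times W_2$, where $W_1$ and $W_2$ are disjoint sets of size $N$. Either there are $N$ disjoint triples, or there are at most $(1-\gamma)N$.

**Label cover** (the PCP theorem [1] and parallel repetition [15], applied to the regular formulas of [7]). Fix $0<\delta\le1/2$. The reduction produces a regular graph on $[N]$, an alphabet $\Sigma$, and a map $\pi_{f,g}\colon\Sigma\to\Sigma$ for each edge $f$ and each end $g$ of $f$. The degree and $|\Sigma|$ are at most $\delta^{-C}$. Labels $\sigma,\sigma'$ *satisfy* $f=\{g,g'\}$ if $\pi_{f,g}(\sigma)=\pi_{f,g'}(\sigma')$. Either some labeling satisfies all edges, or none satisfies more than a $\delta$ fraction. (The usual biregular instances are made regular by copying vertices.)

We set
$$d=\lfloor\Delta/5\rfloor,\qquad k=\lfloor\kappa/4\rfloor,\qquad\delta=1/(2k^2),\qquad L=128d,$$
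and choose a prime $Q$ with $\sqrt\kappa\le Q\le2\sqrt\kappa$. Throughout, $\Delta$ is a sufficiently large constant.

We apply all three reductions to the same formula. By taking disjoint copies, we may assume that they have the same $N$. We may also assume that $\mathcal A$ covers $U$ and that $|U|\le dN$, since otherwise the formula is evidently unsatisfiable. Let $W=W_1\cup W_2$.

Following Lund and Yannakakis [12], we express label cover as a covering problem. Take a family $\mathcal S$ of subsets of $\Sigma$ with the following property: for any disjoint $P,P'\subseteq\Sigma$ of size at most $k$, some $S\in\mathcal S$ avoids $P$ and contains $P'$. There are at most $(|\Sigma|+1)^{2k}$ such pairs, and a random set serves a given pair with probability at least $4^{-k}$. So a family of size $4^k\kappa^{O(1)}$ exists. It has constant size and can be found by exhaustive search.

A *test* is a pair $(f,S)$, where $S\in\mathcal S$ and $f=\{g,g'\}$ is an edge with $g<g'$. A label $\sigma$ at $g$ *hits* the test if $\pi_{f,g}(\sigma)\in S$. A label $\sigma'$ at $g'$ hits it if $\pi_{f,g'}(\sigma')\notin S$. A labeling that satisfies all edges hits all tests.

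**Lemma 4.** *Suppose that the formula is unsatisfiable. If every vertex has a list of labels and these labels together hit all tests, then at least $N/4$ lists have more than $k$ labels.*

*Proof.* Otherwise, by regularity, more than half of the edges have lists of size at most $k$ at both ends. For each such edge, the images of the two lists intersect, or else one of its tests is not hit. Choosing a random label from each nonempty list then satisfies more than a $1/(2k^2)=\delta$ fraction of the edges in expectation. This is a contradiction. □

We will distribute labels among towers by hashing. Embed $\Sigma$ in a vector space over $\mathbb F_Q$ with at most $Q|\Sigma|$ elements, and let $\mathcal H$ be the set of affine maps from this space to $\mathbb F_Q$. Then $|\mathcal H|\le Q^2|\Sigma|$. For a random $h\in\mathcal H$, the values $h(\sigma)$ are uniform and pairwise independent. The next lemma is a standard consequence.

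**Lemma 5.** *Let $K$ contain at most a quarter of $\mathcal H\times\mathbb F_Q$. Then at most $4Q$ labels $\sigma$ satisfy $\Pr_h[(h,h(\sigma))\in K]>1/2$.*

*Proof.* Let $\rho\le1/4$ be the density of $K$, and let $\varphi_\sigma$ be the probability in the statement. By pairwise independence, the functions
$$(h,a)\mapsto\bigl(Q\cdot\mathbf 1[h(\sigma)=a]-1\bigr)/\sqrt{Q-1}\qquad(\sigma\in\Sigma)$$
are orthonormal under the uniform distribution. Their inner products with the indicator of $K$ are $(\varphi_\sigma-\rho)/\sqrt{Q-1}$. Bessel's inequality gives $\sum_\sigma(\varphi_\sigma-\rho)^2\le(Q-1)\rho\le Q/4$. Each label with $\varphi_\sigma>1/2$ contributes at least $1/16$ to this sum. □

### 4.2 Construction

There is one *tower* for each triple $\tau=(g,h,a)\in[N]\times\mathcal H\times\mathbb F_Q$. Let $M=N|\mathcal H|Q$ be the number of towers.

A *word* is a string over $U$ of length less than $L$. The words form a tree in which the children of $u$ are the words $ue$ with $e\in U$. Fix a postorder of this tree, so that the subtree of a word $w$ is an interval ending at $w$. The *weight* of a word $u$ is $\mu(u)=|U|^{-|u|}$, where $|u|$ is its length. All weights together sum to $L$.

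The root $r$ is free. For each tower $\tau=(g,h,a)$ and each word $u$, we create the following.

- **Post.** There is a free node $p(\tau,u)$. If $u$ is empty, it receives an edge from $r$.
- **Hubs.** For each $A\in\mathcal A$, there is a hub of cost $\mu(u)$. It receives an edge from $p(\tau,u)$. If $u$ has children, the hub has an edge to $p(\tau,ue)$ for each $e\in A$.
- **Lanes.** For each $A\in\mathcal A$ and each label $\sigma$ with $h(\sigma)=a$, there is a lane with free nodes $z_0,\dots,z_N$. Here $z_N=p(\tau,u)$. The node $z_0$ is the post in $\tau$ of the word preceding $u$ in postorder, or $r$ if there is none. The nodes $z_1,\dots,z_{N-1}$ are new.
- **Switches.** In each lane, there is a switch for each $i\in[N]$, each $A'\in\mathcal A$, and each triple $R$ with first entry $i$. It costs $(Q+1)\mu(u)$, receives an edge from $z_{i-1}$, and has an edge to $z_i$. We say that it has *position* $i$, *inner set* $A'$ and triple $R$. Its *outer set* $A$ and its label $\sigma$ are those of its lane.
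- **Return edges.** The post $p(\tau,u)$ has an edge to every switch and every new lane node of $(\tau,u)$.

For each word $u$, we also create three kinds of free sinks. Their incoming edges all come from hubs and switches of the word $u$.

1. **Local sinks.** There is a sink for each tower $\tau$ and each $e\in U$. It receives edges from the hubs of $\tau$ whose set contains $e$ and from the switches of $\tau$ whose inner set contains $e$.

2. **Overlap sinks.** There is a sink for each $h\in\mathcal H$, $y\in W$ and $e\in U$. It receives an edge from every switch that lies in a tower of the form $(\cdot,h,\cdot)$, has $y$ in its triple, and has $e$ in its outer set.

3. **Spreading sinks.** There is a sink for each position $i$, each test $(f,S)$, each tuple $(h_1,\dots,h_9)\in\mathcal H^9$, and each subset $D$ of
$$\{(g,h_j,a): g\in f,\ j\in[9],\ a\in\mathbb F_Q\}.$$
For $g\in f$ and a label $\sigma$, the *chosen tower* is the first of the nine towers $(g,h_j,h_j(\sigma))$ that is not in $D$. If all nine are in $D$, the ninth is chosen. Whenever $\sigma$ at $g$ hits the test, the sink receives edges from all switches with position $i$ and label $\sigma$ in the chosen tower.

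This completes the description of $G$. For constant $\Delta$, it has polynomial size.

A hub has outdegree at most $2d$. A switch has one edge within its lane, at most $d$ edges to local sinks, and at most $2d$ edges to overlap sinks. Its number of edges to spreading sinks is at most
$$\delta^{-C}\,|\mathcal S|\,|\mathcal H|^9\,2^{18Q}=4^k\,2^{O(\sqrt\kappa)}\le e^{\kappa}\le d.$$
So all nodes of positive cost have outdegree at most $5d\le\Delta$.

Free nodes may have larger outdegree. Replacing the outgoing edges of such a node by a binary tree of free nodes does not change the feasible sets of hubs and switches. We do this at the very end, and analyze $G$ as described above.

### 4.3 Satisfiable Formulas

**Lemma 6.** *If the formula is satisfiable, then $\mathrm{OPT}\le2NML$.*

*Proof.* Let $A_1,\dots,A_N$ cover $U$. Let $R_1,\dots,R_N$ be disjoint triples, where $R_i$ has first entry $i$. Let $\sigma_1,\dots,\sigma_N$ be a labeling that satisfies all edges. Call the tower $(g,h,a)$ *active* if $a=h(\sigma_g)$.

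For every word, we buy the following nodes. In an active tower $(g,h,a)$, we take the lane $(A_g,\sigma_g)$ and buy, at each position $i$, the switch with inner set $A_i$ and triple $R_i$. In every other tower, we buy the hubs of $A_1,\dots,A_N$.

The posts of an active tower are reached in postorder through the lanes. Those of any other tower are reached from the top down through the hubs. The posts in turn reach all hubs, switches and lane nodes.

The local sinks are reached because $A_1,\dots,A_N$ cover $U$. For an overlap sink $(h,y,e)$, choose $g$ with $e\in A_g$ and $i$ with $y\in R_i$. The switch bought at position $i$ in the tower $(g,h,h(\sigma_g))$ reaches it. For a spreading sink, some $\sigma_g$ hits its test. The chosen tower for $g$ and $\sigma_g$ is active, and it contains a bought switch with label $\sigma_g$ at every position.

So the bought set is feasible. Since a $1/Q$ fraction of the towers is active, the word $u$ contributes at most
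$$NM\mu(u)\left(\frac{Q+1}{Q}+\frac{Q-1}{Q}\right)=2NM\mu(u).\qquad\square$$

### 4.4 Unsatisfiable Formulas

In Lemmas 7 to 11, the formula is unsatisfiable and $B$ is a fixed feasible set. Let $\alpha(\tau,u)N$ be the number of bought switches of $(\tau,u)$, and let $\beta(\tau,u)N$ be the number of bought hubs. Write $\alpha(u)$ and $\beta(u)$ for the averages over all towers. Then
$$c(B)=NM\sum_u\mu(u)\bigl((Q+1)\alpha(u)+\beta(u)\bigr).\tag{1}$$

Because of the local sinks, the sets of the bought hubs of $(\tau,u)$ and the inner sets of its bought switches together cover $U$. Hence
$$\alpha(\tau,u)+\beta(\tau,u)\ge\kappa.\tag{2}$$

Call the pair $(\tau,u)$ *full* if $\beta(\tau,u)\ge\kappa-1$. Call it *traversed* if one of its lanes has a bought switch at every position. Call it *open* if it is neither full nor traversed. We first show that open pairs are rare.

**Lemma 7.** *Let $w=ue$ be a word such that $e$ lies in the set of no bought hub of $(\tau,u)$. Then $(\tau,w')$ is traversed for every word $w'$ in the subtree of $w$.*

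*Proof.* Suppose that $(\tau,w')$ is not traversed. Let $I$ be the postorder interval from $w'$ to $w$. Let $X$ consist of the following nodes of $\tau$:

- the posts and hubs of all words in $I$;
- the switches and new lane nodes of all words in $I-w'$;
- in each lane of $w'$, all nodes and switches that come after the first position without a bought switch.

For each word in $I-w$, its parent also lies in $I$. For each word in $I-w'$, its postorder predecessor lies in $I$. Moreover, $I$ does not contain the empty word. So an edge entering $X$ starts either at a hub of $(\tau,u)$ whose set contains $e$, or at a switch of $(\tau,w')$ in a position where its lane has no bought switch. None of these nodes is free or bought. This contradicts the feasibility of $B$. □

**Lemma 8.** *For each tower $\tau$, the words $u$ for which $(\tau,u)$ is open have total weight at most $d$.*

*Proof.* Let $(\tau,u)$ be open. Its bought hubs leave more than $N$ elements of $U$ uncovered, since otherwise one more set per uncovered element would give a cover with fewer than $\kappa N$ sets. Hence at least a $1/d$ fraction of $U$ is uncovered.

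Draw a uniformly random string of length $L$ over $U$. Let $\mathcal E_u$ be the event that it starts with $u$ followed by such an uncovered element. Then $\Pr[\mathcal E_u]\ge\mu(u)/d$. If $\mathcal E_u$ occurs, then by Lemma 7 no longer prefix gives an open pair. So these events are disjoint, and their probabilities sum to at most 1. □

The next lemma charges for traversed pairs. Let $t(u)$ be the fraction of towers $\tau$ for which $(\tau,u)$ is traversed.

**Lemma 9.** *Every word $u$ satisfies $Q\alpha(u)\ge\kappa+\gamma Q\,t(u)/2$.*

*Proof.* Consider a bought switch of $u$ with outer set $A$ in a tower $(\cdot,h,\cdot)$. We say that it produces the two *records* $(h,y,A)$, where $y\in W$ lies in its triple. For fixed $h$ and $y$, the recorded sets cover $U$ because of the overlap sinks. So there are at least
$$|\mathcal H|\cdot2N\cdot\kappa N=2\kappa NM/Q$$
distinct records.

For each traversed pair, select $N$ bought switches in one lane, one at each position. They have the same $h$ and $A$. Suppose that their triples cover $2N-b$ elements of $W$. Deleting at most $b$ of these triples leaves disjoint triples, so $b\ge\gamma N$. Thus the selected switches produce at most $2N-\gamma N$ distinct records.

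Altogether there are at most $2\alpha(u)NM-\gamma N\,t(u)M$ distinct records. Comparing the two bounds proves the lemma. □

To charge for full pairs, we show that the bought switches cannot all be placed in a few towers.

**Lemma 10.** *Let $u$ be a word with $Q\alpha(u)\le2\kappa$, and let $J$ be a set of at most $M/32$ towers. Then*
$$\alpha':=\frac1M\sum_{\tau\notin J}\alpha(\tau,u)\ge\frac{\kappa}{720\,Q}.$$

*Proof.* Call a label $\sigma$ *ordinary* at the vertex $g$ if $\Pr_h[(g,h,h(\sigma))\in J]\le1/2$. At most $N/8$ vertices $g$ have more than a quarter of their towers $(g,\cdot,\cdot)$ in $J$. At every other vertex, all but at most $4Q$ labels are ordinary, by Lemma 5.

Fix a position $i$ and a tuple $(h_1,\dots,h_9)$. For each $g$ and $\sigma$, define the chosen tower as in the construction, with $J$ in place of $D$. Call a bought switch of $u$ at position $i$ *useful* if it lies in the chosen tower for its own vertex $g$ and label $\sigma$. In that case, put $\sigma$ on the list of $g$.

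These lists hit every test. To see this, take the spreading sink of that test with our $i$ and our tuple, and with $D$ consisting of those eligible towers that lie in $J$. Some bought switch reaches this sink. That switch is useful, and its label hits the test.

By Lemma 4, at least $N/4$ lists have more than $k$ labels. At least $N/8$ of them contain more than $k-4Q\ge\kappa/5$ ordinary labels. So at least $\kappa N/40$ useful switches have an ordinary label.

Now choose the tuple uniformly at random. Consider a bought switch at position $i$ with an ordinary label, lying in the tower $(g,h,a)$. It can be useful only if $h$ occurs in the tuple, which has probability at most $9/|\mathcal H|$. If its tower is in $J$, it can be useful only if the first eight candidate towers are in $J$ and $h_9=h$. This has probability at most $2^{-8}/|\mathcal H|$.

Taking expectations and summing over the $N$ positions, we obtain
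$$\frac{\kappa N^2}{40}\le\frac{NM}{|\mathcal H|}\left(9\alpha'+\frac{\alpha(u)}{256}\right)=N^2\left(9Q\alpha'+\frac{Q\alpha(u)}{256}\right).$$
Hence $9Q\alpha'\ge\kappa/40-\kappa/128\ge\kappa/80$. □

We combine the two charges. Let $\eta=\min\{\gamma/128,\,1/1440\}$.

**Lemma 11.** *It holds that $c(B)\ge NML\bigl(2\kappa+(\eta\sqrt\kappa-1)/2\bigr)$.*

*Proof.* Write the expression in (1) as
$$x(u)=Q\alpha(u)+\bigl(\alpha(u)+\beta(u)\bigr).$$
By Lemma 9 and (2), both summands are at least $\kappa$. So $x(u)\ge2\kappa$ for every word.

Call $u$ *good* if $(\tau,u)$ is open for at most $M/64$ towers. By Lemma 8, the other words have total weight at most $64d=L/2$. It therefore suffices to show that $x(u)\ge2\kappa+\eta\sqrt\kappa-1$ for every good word $u$. We distinguish three cases.

If $Q\alpha(u)>2\kappa$, then $x(u)\ge3\kappa$.

If $t(u)\ge1/64$, then Lemma 9 gives $x(u)\ge2\kappa+\gamma Q/128\ge2\kappa+\eta\sqrt\kappa$.

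In the remaining case, let $J$ be the set of towers $\tau$ for which $(\tau,u)$ is not full. Each such pair is open or traversed, so $|J|\le M/32$. We apply (2) to the towers in $J$, and the bound $\beta(\tau,u)\ge\kappa-1$ to the others. With Lemma 10, this gives
$$\alpha(u)+\beta(u)\ge\kappa-1+\alpha'\ge\kappa-1+\frac{\kappa}{720\,Q}\ge\kappa-1+\eta\sqrt\kappa .$$
Adding $Q\alpha(u)\ge\kappa$ completes the proof. □

Lemmas 6 and 11 yield our main result.

**Theorem 2.** *There is an absolute constant $\varepsilon_0>0$ such that, for every sufficiently large constant $\Delta$, it is NP-hard to approximate MRST within $\ln\Delta+\varepsilon_0\sqrt{\ln\Delta}$ on digraphs of outdegree at most $\Delta$.*

*Proof.* The bounds of Lemmas 6 and 11 differ by the factor $\kappa+(\eta\sqrt\kappa-1)/4$. Since $\kappa=\ln\Delta-O(\ln\ln\Delta)$, this factor exceeds $\ln\Delta+(\eta/5)\sqrt{\ln\Delta}$ for all sufficiently large $\Delta$. □

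### 4.5 Broadcasting and Steiner Trees

Two well-known problems on rooted digraphs with edge costs behave in the same way. In *minimum-power broadcast*, we seek a spanning tree that minimizes the sum, over all nodes, of the cost of the most expensive outgoing tree edge. In *quasi-bipartite directed Steiner tree*, we seek a cheapest edge set through which the root reaches all terminals. Here the root counts as a terminal, and no edge joins two nonterminals.

**Corollary 1.** *Both problems have an $(H_\Delta+4\sqrt{H_\Delta}+6)$-approximation algorithm on digraphs of outdegree at most $\Delta$. For every sufficiently large constant $\Delta$, both are NP-hard to approximate within $\ln\Delta+\varepsilon_0\sqrt{\ln\Delta}$ on these digraphs.*

*Proof.* An instance of MRST becomes a broadcast instance if we give every edge the cost of its tail. To obtain a Steiner instance, make every node $v$ a terminal and add a nonterminal $v'$. Replace $E_v$ by an edge $(v,v')$ of cost $c(v)$ and edges of cost zero from $v'$ to the former successors of $v$. Both reductions preserve the optimum and the outdegree bound, so Theorem 2 applies.

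Conversely, take a broadcast instance and make all its nodes free. For each node $v$ and each cost $q$ occurring in $E_v$, add a node $v_q$ of cost $q$. Replace $E_v$ by the edges $(v,v_q)$ and by edges from each $v_q$ to the heads of those edges of $E_v$ that cost at most $q$. Buying $v_q$ corresponds to transmitting from $v$ with power $q$.

Given a Steiner instance, delete all edges entering the root. Keep the terminals as free nodes, and create a node $v_f$ for each edge $f$, with the cost of $f$. Add the edge $(x,v_f)$ if $f$ starts at the terminal $x$. Add both $(v_f,x)$ and $(x,v_f)$ if $f$ ends at the terminal $x$. Add $(v_f,v_{f'})$ if $f$ ends at a nonterminal where $f'$ starts.

Every edge $f$ has a terminal end, so all nodes are reached once the terminals are. If $f$ ends at the terminal $x$, then $x$ is the only successor of $v_f$, so no simple path to a terminal uses $(x,v_f)$. Hence feasible sets correspond to Steiner solutions of the same cost.

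In both constructions, nodes of positive cost have outdegree at most $\Delta$, so Theorem 1 applies. □

## 5 Concluding Remarks

Unless $\mathcal P=\mathcal{NP}$, the best polynomial-time ratio for MRST on digraphs of outdegree at most $\Delta$ is $\ln\Delta+\Theta(\sqrt{\ln\Delta})$, while acyclic digraphs allow $\ln\Delta+1$. For router costs, acyclicity therefore gives a provable advantage. Directed spanning connectivity is also strictly harder to approximate than set cover with the same bound $\Delta$.

We have not optimized the constant in front of the square root, and its true value remains open. It also remains open whether general and acyclic digraphs can be separated for the number of leaves. For that objective, the acyclic case is an instance of complementary set cover [2], and a separation would need a different reduction.
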